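\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\tF}{\widetilde F}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\D}{\mathrm{D}}

\begin{document}

\title{Regularized Matrix Completion on Grassmann Manifolds:\\
Sharp \L ojasiewicz Angle and Spurious Local Minimizers}
\author{Claude}
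\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the landscape of the regularized matrix completion
objective of Keshavan, Montanari and Oh (OptSpace). In their analysis of
transport-free SVRG, Jiang, Ma, So and Zhang proved a \L ojasiewicz inequality
for this objective in a small ball around the solution. We ask how far the
inequality extends, and what lies beyond. In the incoherent region it holds
whenever all principal angles to the solution are at most
$\arccos(1/\sqrt3)\approx54.7^\circ$, and this angle is best possible. A nearly
optimal number of samples suffices, whatever the condition number. Beyond this
angle, all stationary points are strict saddles until an angle approaches
$90^\circ$. There, in contrast with the factorized models, spurious local
minimizers do occur. We construct rank-one instances that have exponentially
many of them with high probability, at any sampling rate from the order of the
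recovery threshold up to $99\%$. They are created by the regularizer: without
it, the incoherent region contains none.
\end{abstract}

\section{Introduction}

The model of Keshavan, Montanari and Oh \cite{KMO} is a standard example of
optimization on manifolds. Let $M=U\Sigma V^\T\in\R^{m\times n}$, $m\ge n$, be
the compact SVD of a matrix with singular values
$\sigma_1\ge\dots\ge\sigma_r>0$ and incoherence parameter $\mu_0$. Its entries
are observed on a random set $\Omega$, and $\PO$ sets the other entries of a
matrix to zero. The model looks for the column and row spaces of $M$ by solving
\begin{equation}\label{prob}
\min_{W\in\R^{m\times r},\,Z\in\R^{n\times r}}\ \tF(W,Z)\coloneqq F(W,Z)+G(W,Z),
\quad\mbox{s.t.}\quad W^\T W=Z^\T Z=I_r,
\end{equation}
where
\begin{align*}
F(W,Z)&=\min_{S\in\R^{r\times r}}\frac12\|\PO(WSZ^\T-M)\|_\F^2,\\
G(W,Z)&=\varrho\sum_{i=1}^mG_1\Big(\frac{m\|w_i\|^2}{3\mu_0r}\Big)
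+\varrho\sum_{j=1}^nG_1\Big(\frac{n\|z_j\|^2}{3\mu_0r}\Big).
\end{align*}
Here $w_i^\T$ and $z_j^\T$ are the rows of $W$ and $Z$, $\varrho>0$, and
$G_1(\zeta)=e^{(\zeta-1)_+^2}-1$. Since $\tF$ depends only on the ranges of $W$
and $Z$, we regard $\ub=(W,Z)$ as a point of a product of two Grassmann
manifolds. The point $\ub^*=(U,V)$ is optimal, with $\tF(\ub^*)=0$. The purpose
of the regularizer $G$ is to keep a descent method inside $\K(4\mu_0)$, where
\[
\K(\mu)=\{(W,Z):\ \|w_i\|^2\le\mu r/m,\ \|z_j\|^2\le\mu r/n\ \mbox{ for all }i,j\}.
\]

Jiang, Ma, So and Zhang \cite[Section 3.5]{JMSZ} showed that their S-SVRG method
converges linearly near a stationary point at which a \L ojasiewicz inequality
holds. They also verified such an inequality,
\begin{equation}\label{loj}
\tF(\ub)^{1/2}\le\alpha\,\|\grad\tF(\ub)\|_\F,
\end{equation}
for the points of $\K(4\mu_0)$ in a small ball around $\ub^*$. Their global
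theory, on the other hand, only produces some approximately stationary point.
The gap between the two statements suggests the question of this paper.
\emph{How far from $\ub^*$ does \eqref{loj} hold, and where else in
$\K(4\mu_0)$ can a descent method stop?}

\subsection{Related works}

Existing results on nonconvex matrix completion fall into three groups. We
write $\kappa=\sigma_1/\sigma_r$.

The first group is local. The gradient bound of \cite{KMO}, from which
\cite{JMSZ} derives \eqref{loj}, holds in a ball of radius $O(1/\kappa)$. Its
sample size is quadratic in $r$ and contains the factor $\kappa^6$. Sun and Luo
\cite{SL} give a related analysis of a factorized model. Zilber and Nadler
\cite{ZN} prove a restricted isometry property for $X-M$, uniformly over
incoherent rank-$r$ matrices $X$ with $\|X-M\|_\F\lesssim\sigma_r$, when each
entry is seen with probability
$p\gtrsim\mu_0r\max\{\log m,\mu_0r\kappa^2\}/n$.

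The second group is global. Ge, Lee and Ma \cite{GLM}, Ge, Jin and Zheng
\cite{GJZ}, and Chen and Li \cite{CL} prove that factorized models with a
penalty on the row norms have no spurious local minimizer under random sampling.
The result of \cite{GJZ} covers rectangular matrices of any shape. Since $G$ is
also a penalty on the row norms, one might expect the same of \eqref{prob}. We
know of no earlier result in either direction. Yalcin et al.\ \cite{YZLS} find
exponentially many spurious solutions of a factorized model, but for specially
designed observation patterns. Dai, Milenkovic and Kerman \cite{DMK} describe
barriers to descent in an unregularized model on one Grassmann manifold.

The third group analyzes particular algorithms. Cai, Lu and You \cite{CLY}
recover an $n\times n$ matrix from $O(\mu_0nr\log n\log(2\mu_0r\kappa))$
entries, and Hariri \cite{Har} from $O(\mu_0nr\log n)$ entries, which is the
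order of the lower bound in \cite{CT}. These works concern other procedures and
do not describe the landscape of \eqref{prob}. We do not improve their sample
sizes for recovery. Table \ref{tab} compares the results on landscapes.

\begin{table}[!htbp]
\centering
\caption{Landscape results for $m=n$; $\mu$ is the incoherence parameter used in each work}\label{tab}
\medskip
\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
work & model & region & order of $np$ & conclusion\\
\midrule
\cite{GJZ} & factorized & global & $\mu^4r^6\kappa^6\log n$ & no spurious minimizer\\
\cite{CL} & factorized, PSD & global & $\mu r\kappa\max\{\log n,\mu r\kappa\}$ & no spurious minimizer\\
\cite{KMO,JMSZ} & \eqref{prob} & distance $O(1/\kappa)$ & $\mu r\kappa^2\max\{\log n,\mu r\kappa^4\}$ & \eqref{loj}\\
Thm.\ \ref{thm:loj} & \eqref{prob} & angles up to $54.7^\circ$ & $\mu r\log(2\mu r)\log n$ & \eqref{loj}\\
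Thm.\ \ref{thm:saddle} & \eqref{prob} & angles away from $90^\circ$ & $\mu r\log(2\mu r)\log n$ & no spurious minimizer\\
Thm.\ \ref{thm:trap} & \eqref{prob}, examples & an angle near $90^\circ$ & from $\mu\log n$ to $0.99n$ & spurious minimizers\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

We obtain four results on the region $\K(4\mu_0)$.
(i) Inequality \eqref{loj} holds with $\alpha=90/(\sqrt p\,\sigma_r)$ whenever
all principal angles between $\ub$ and $\ub^*$ are at most
$\theta_*\coloneqq\arccos(1/\sqrt3)$, and $\theta_*$ cannot be enlarged. The
angle, the constant and the sample size do not involve $\sigma_1$ or $\varrho$.
(ii) Every stationary point other than $\ub^*$ is a strict saddle, unless one of
its principal angles is close to $90^\circ$.
(iii) This exception is real: under independent uniform sampling, $\tF$ can have
exponentially many spurious local minimizers with high probability. Thus the
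analogue of \cite{GLM,GJZ} is false for \eqref{prob}.
(iv) The regularizer is the cause, because $F$ itself has no spurious local
minimizer in $\K(4\mu_0)$.

\subsection{Organization}

Section \ref{sec:pre} fixes the notation and states the property of $\Omega$
used in the positive results. Section \ref{sec:loj} proves (i), Section
\ref{sec:saddle} proves (ii) and (iv), and Section \ref{sec:trap} proves (iii).
Section \ref{sec:con} lists what remains open. The sampling lemma is proved in
Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

Put $\beta_1=\mu_0r/m$ and $\beta_2=\mu_0r/n$. The following assumption is in
force everywhere.

\begin{assumption}\label{ass}
We have $r\le n/6$, and the rows of $U$ and $V$ satisfy $\|u_i\|^2\le\beta_1$
and $\|v_j\|^2\le\beta_2$. Each entry belongs to $\Omega$ independently with
probability $p$.
\end{assumption}

This implies $\mu_0\ge1$. In \cite{KMO,JMSZ} the factors are normalized by
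$W^\T W=mI_r$ and $Z^\T Z=nI_r$. That convention rescales the gradient but has
no effect on stationary points or local minimizers.

We write $P_W=WW^\T$, $P_W^\perp=I-P_W$ and
$\langle Y,Y'\rangle_\Omega=p^{-1}\langle\PO Y,Y'\rangle$, with associated
seminorm $\|\cdot\|_\Omega$. For matrices, $\|\cdot\|$ is the spectral norm. A
tangent vector at $(W,Z)$ is a pair $(\xi_W,\xi_Z)$ with $W^\T\xi_W=0$ and
$Z^\T\xi_Z=0$, and the metric is the Frobenius one. The largest principal angles
$\theta_W,\theta_Z$ and the distance $d$ to $\ub^*$ are defined by
\[
\cos\theta_W=\sigma_{\min}(U^\T W),\qquad\cos\theta_Z=\sigma_{\min}(V^\T Z),
\qquad d^2=\|P_U^\perp W\|_\F^2+\|P_V^\perp Z\|_\F^2.
\]
Note that $\|P_U^\perp W\|_\F=\|P_W^\perp U\|_\F$. The letter $C$ and the symbol
$O(\cdot)$ refer to numerical constants.

\begin{definition}[Spurious local minimizer, strict saddle]
A local minimizer is \emph{spurious} if its value is positive. A stationary
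point $\ub$ is a \emph{strict saddle} if there are a geodesic $\ub(t)$ with
$\ub(0)=\ub$ and a number $c>0$ such that $\tF(\ub(t))\le\tF(\ub)-ct^2$ for all
small $t>0$.
\end{definition}

\begin{definition}[Regular sample]
Let $\mathbf T=\{AV^\T+UB^\T:A\in\R^{m\times r},B\in\R^{n\times r}\}$. A matrix
is \emph{admissible at} $(W,Z)$ if it lies in $\mathbf T$ or has one of the
forms
\[
X,\qquad X-M,\qquad P_U^\perp X+XP_V^\perp,\qquad\mbox{where }X=WSZ^\T,\ S\in\R^{r\times r}.
\]
The set $\Omega$ is \emph{$\delta$-regular} if it has at most $2pn$ entries in
each row and at most $2pm$ in each column, and if
\begin{equation}\label{rip}
|\langle Y,Y'\rangle_\Omega-\langle Y,Y'\rangle|\le\delta\|Y\|_\F\|Y'\|_\F
\end{equation}
whenever $Y$ and $Y'$ are admissible at the same point of $\K(4\mu_0)$.
\end{definition}

Sections \ref{sec:loj} and \ref{sec:saddle} use randomness only through the next
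lemma, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:sample}
Let $0<\delta<1$. The set $\Omega$ is $\delta$-regular with probability at least
$1-m^{-4}$ if
\begin{equation}\label{rate}
p\ge C\delta^{-4}\,\frac{\mu_0r}{n}\,\log\Big(\frac{2\mu_0r}{\delta}\Big)\log m.
\end{equation}
\end{lemma}

\section{The \L ojasiewicz inequality for problem \eqref{prob}}\label{sec:loj}

We first estimate the derivatives of $F$ and $G$ along one direction, which will
also be used in Section~\ref{sec:saddle}.

\subsection{A descent direction}\label{sec:dir}

Let $\Omega$ be $\delta$-regular with $\delta<1$, and let
$(W,Z)\in\K(4\mu_0)$. By \eqref{rip}, the form $S\mapsto\|WSZ^\T\|_\Omega^2$ is
positive definite. Hence the minimizer $S$ in the definition of $F$ is unique,
and $F$ is smooth near $(W,Z)$. With this $S$, set
\[
X=WSZ^\T,\quad E=X-M,\quad E_0=P_UEP_V,\quad\epsilon=\|E\|_\F,\quad
e^2=\|P_U^\perp X\|_\F^2+\|XP_V^\perp\|_\F^2.
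\]
The optimality of $S$ means that
\begin{equation}\label{normal}
\langle E,WS'Z^\T\rangle_\Omega=0\quad\mbox{for all }S'\in\R^{r\times r}.
\end{equation}
The direction is
\[
\xi=(\xi_W,\xi_Z)\coloneqq(P_W^\perp P_UW,\ P_Z^\perp P_VZ)=-\tfrac12\,\grad d^2.
\]
Since $\xi_W=-P_W^\perp P_U^\perp W$, and likewise for $\xi_Z$, we have
$\|\xi\|_\F\le d$.

\begin{lemma}\label{lem:basic}
In the above setting,
\begin{gather}
\|E-E_0\|_\F\le e,\qquad\|W^\T E_0Z\|_\F\le\delta\epsilon+e,\qquad
\sigma_r^2d^2\le2\epsilon^2,\label{b1}\\
\epsilon\cos\theta_W\cos\theta_Z\le\delta\epsilon+2e,\label{b2}\\
\D F[\xi]\le-p\,e\,(e-\sqrt2\,\delta\epsilon).\label{b3}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $E-E_0$ is the orthogonal sum of $P_U^\perp X$ and $P_UXP_V^\perp$,
which gives the first bound in \eqref{b1}. By \eqref{normal} and \eqref{rip},
$\|W^\T EZ\|_\F\le\delta\epsilon$, and the second bound follows. For the third,
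add the squares of
$\epsilon\ge\|P_W^\perp M\|_\F\ge\sigma_r\|P_W^\perp U\|_\F$ and of the same
inequality for $Z$.

Next, $W^\T E_0Z=(W^\T U)(U^\T EV)(V^\T Z)$, so
$\|W^\T E_0Z\|_\F\ge\cos\theta_W\cos\theta_Z\|E_0\|_\F$. With \eqref{b1} and
$\epsilon\le\|E_0\|_\F+e$, this gives \eqref{b2}.

Finally, $\D F[\xi]=p\langle E,\xi_WSZ^\T+WS\xi_Z^\T\rangle_\Omega$. The columns
of $\xi_W+P_U^\perp W$ lie in the range of $W$, and similarly for $Z$. Hence
\eqref{normal} yields $\D F[\xi]=-p\langle E,Y\rangle_\Omega$ with
$Y=P_U^\perp X+XP_V^\perp$. Since $\langle E,Y\rangle=e^2$ and
$\|Y\|_\F\le\sqrt2\,e$, inequality \eqref{b3} follows from \eqref{rip}.
\end{proof}

Write $G=G_W+G_Z$ for the two sums in the regularizer, and put
\[
Q=U^\T W,\qquad\zeta_i=\frac{\|w_i\|^2}{3\beta_1},\qquad
\Lambda_i=\frac{\varrho\,G_1'(\zeta_i)}{3\beta_1}\ge0,\qquad
\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_m).
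\]
We call row $i$ \emph{active} if $\zeta_i\ge1$. Otherwise $\Lambda_i=0$. From
$\xi_W=UQ-WQ^\T Q$ we obtain
\begin{equation}\label{dG}
\D G_W[\xi_W]=2\sum_i\Lambda_i\big(\langle u_i,Qw_i\rangle-\|Qw_i\|^2\big)
\le2\sum_i\Lambda_i\|Qw_i\|\big(\sqrt{\beta_1}-\|Qw_i\|\big).
\end{equation}
Every statement about $G_W$ has a counterpart for $G_Z$, obtained by
transposition.

\subsection{The inequality up to the angle $\theta_*$}

\begin{theorem}\label{thm:loj}
Let $\Omega$ be $\frac1{30}$-regular. For every $\varrho>0$ and every
$\ub\in\K(4\mu_0)$ with $\theta_W,\theta_Z\le\theta_*$,
\begin{equation}\label{main}
\D\tF[\xi]\le-\frac1{40}\tF(\ub)\qquad\mbox{and}\qquad
\tF(\ub)^{1/2}\le\frac{90}{\sqrt p\,\sigma_r}\|\grad\tF(\ub)\|_\F.
\end{equation}
\end{theorem}

\begin{proof}
First, $\cos\theta_W\cos\theta_Z\ge1/3$, so \eqref{b2} gives $e\ge0.15\epsilon$.
Then \eqref{b3} gives $\D F[\xi]\le-0.015\,p\epsilon^2$. By \eqref{rip},
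\begin{equation}\label{Feps}
\tfrac{29}{60}\,p\epsilon^2\le F\le\tfrac{31}{60}\,p\epsilon^2,
\end{equation}
and therefore $\D F[\xi]\le-F/40$.

Second, an active row satisfies
$\|Qw_i\|\ge\|w_i\|/\sqrt3=\sqrt{\beta_1\zeta_i}\ge\sqrt{\beta_1}$. The function
$x(\sqrt{\beta_1}-x)$ is decreasing for $x\ge\sqrt{\beta_1}$, so
\[
2\|Qw_i\|\big(\sqrt{\beta_1}-\|Qw_i\|\big)\le2\beta_1(\sqrt{\zeta_i}-\zeta_i)
\le-\beta_1(\zeta_i-1).
\]
Moreover $(\zeta-1)G_1'(\zeta)\ge2G_1(\zeta)$, because $xe^x\ge e^x-1$. Thus
\eqref{dG} gives $\D G_W[\xi_W]\le-\frac23G_W$. The same holds for $G_Z$, which
proves the first inequality in \eqref{main}.

Finally, this inequality implies $\tF\le40\,d\,\|\grad\tF\|_\F$, while
\eqref{b1} and \eqref{Feps} imply $d^2\le5\tF/(p\sigma_r^2)$. Since
$40\sqrt5<90$, the second inequality follows.
\end{proof}

The constant has the right order. Take $p=1$ and $Z=V$, and tilt the last column
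of $U$ out of the range of $U$ by a small angle $\phi$. Then
$\tF=\frac12\sigma_r^2\sin^2\phi$ and
$\|\grad\tF\|_\F=\sigma_r^2\sin\phi\cos\phi$.

The theorem also gives a basin of attraction whose radius is a numerical
constant.

\begin{corollary}\label{cor}
Let $\Omega$ be $\frac1{30}$-regular and $\varrho\ge5\|\PO M\|_\F^2$. The
gradient flow of $\tF$, started at any point of $\K(3\mu_0)$ with $d^2\le2/3$,
satisfies $\tF(\ub(t))\le\exp(-p\sigma_r^2t/8100)\,\tF(\ub(0))$ and converges to
$\ub^*$.
\end{corollary}

\begin{proof}
We have $\tF(\ub(0))\le\frac12\|\PO M\|_\F^2<\varrho\,G_1(4/3)$, so the flow
stays in $\K(4\mu_0)$. If $d^2\le2/3$, then $\theta_W,\theta_Z\le\theta_*$, and
the time derivative of $d^2$ is $2\D\tF[\xi]\le-\tF/20$. This is negative unless
$d=0$. Hence \eqref{main} applies at all times and gives the rate. Convergence
follows from $d^2\le5\tF/(p\sigma_r^2)$.
\end{proof}

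\subsection{Sharpness of the angle}

The number $3$ in $\theta_*$ is the one in the definition of $G$. The following
example shows that no larger angle works, even if every entry is observed.

\begin{proposition}\label{prop:sharp}
Let $r=\mu_0=p=1$ and $M=uv^\T$, where $u=\mathbf 1/\sqrt m$ and
$v=\mathbf 1/\sqrt n$. For all large $m$ and all $\varrho\ge m^{-1/3}$, $\tF$
has a stationary point in $\K(4\mu_0)$ with $\tF>0$, $\theta_Z=0$ and
$\theta_W=\theta_*+o(1)$ as $m\to\infty$. At this point \eqref{loj} fails for
every $\alpha$.
\end{proposition}

\begin{proof}
Here $F(w,z)=\frac12(1-\langle u,w\rangle^2\langle v,z\rangle^2)$, and the
gradient of $\tF$ in $z$ vanishes at $z=v$. Let $k=\lfloor m/3-m^{2/3}\rfloor$.
Define acute angles by $\cos^2\theta=k/m$ and $\cos^2\phi_0=3k/m$, so that
$\theta\to\theta_*$ and $\phi_0\to0$. For $0\le\phi\le\phi_0$, let $w(\phi)$
have $k$ entries equal to $\cos\phi/\sqrt k$ and $m-k$ entries equal to
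$-\sin\phi/\sqrt{m-k}$. For large $m$ we have $(w(\phi),v)\in\K(4)$ and
\[
f(\phi)\coloneqq\tF(w(\phi),v)=\tfrac12\sin^2(\theta+\phi)
+\varrho\,k\,G_1\Big(\frac{\cos^2\phi}{\cos^2\phi_0}\Big).
\]
Now $f(0)\ge\varrho(m/3-k)^2/k\ge3>f(\phi_0)$ and
$f'(\phi_0)=\frac12\sin2(\theta+\phi_0)>0$. So $f'(\phi)=0$ for some
$\phi\in(0,\phi_0)$. The gradient of $\tF$ in $w$ is constant on each of the two
blocks and orthogonal to $w(\phi)$. It is therefore parallel to $w'(\phi)$, and
so it vanishes. At this point $\theta_W=\theta+\phi$.
\end{proof}

\section{Stationary points beyond the angle $\theta_*$}\label{sec:saddle}

Beyond $\theta_*$, the regularizer may increase along $\xi$. The second-order
condition limits this increase, because it bounds the multipliers $\Lambda_i$ in
terms of $S$, whatever the size of $\varrho$.

\begin{theorem}\label{thm:saddle}
Let $\Omega$ be $\delta$-regular with $\delta\le1/30$, and let $\varrho>0$. Every
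stationary point $\ub\ne\ub^*$ of $\tF$ in $\K(4\mu_0)$ with
$\cos\theta_W\cos\theta_Z>6\delta$ is a strict saddle.
\end{theorem}

\begin{proof}
Let $\ub\in\K(4\mu_0)$, $\ub\ne\ub^*$, be stationary and not a strict saddle. We
proceed in two steps.

First, we prove that
\begin{equation}\label{mult}
W^\T\Lambda W\preceq2p\,SS^\T.
\end{equation}
Since $\sum_i\|w_i\|^2=r$, at most $m/3$ rows are active. The vectors $y\in\R^m$
that vanish on the active rows and satisfy $W^\T y=0$ thus form a space of
dimension at least $2m/3-r\ge m/2$. Let $\{y^{(l)}\}$ be an orthonormal basis of
it. Fix a unit vector $g\in\R^r$ and put $x=ZS^\T g$. Then
\[
\sum_l\|\PO(y^{(l)}x^\T)\|_\F^2\le\sum_{(i,j)\in\Omega}x_j^2\le2pm\|S^\T g\|^2,
\]
so some basis vector $y$ has $\|\PO(yx^\T)\|_\F^2\le4p\|S^\T g\|^2$. Choose its
sign so that $\langle E,yx^\T\rangle_\Omega\le0$, and consider the geodesic
\[
W(t)=W+\big((\cos t-1)Wg+(\sin t)\,y\big)g^\T.
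\]
Its range is that of $W+(\tan t)\,yg^\T$. Hence
\[
F(W(t),Z)\le\tfrac12\|\PO(E+(\tan t)\,yx^\T)\|_\F^2\le F(W,Z)+2p\|S^\T g\|^2\tan^2t.
\]
For small $t$, inactive rows stay inactive, and the squared norm of an active
row becomes $\|w_i\|^2-\langle w_i,g\rangle^2\sin^2t$. So $G$ changes by
$-t^2g^\T W^\T\Lambda Wg+o(t^2)$. As $\ub$ is not a strict saddle,
$g^\T W^\T\Lambda Wg\le2p\|S^\T g\|^2$, which is \eqref{mult}.

Second, we use stationarity along $\xi$. On active rows
$\sqrt{\beta_1}\le\|w_i\|/\sqrt3$. For all real $x$ we have
$x/\sqrt3-x^2\le(1-x^2)/10$, since the discriminant $\frac13-\frac9{25}$ is
negative. Apply this with $x=\|Qw_i\|/\|w_i\|$ in \eqref{dG}. Because
$I-Q^\T Q=W^\T P_U^\perp W\succeq0$, inequality \eqref{mult} gives
\[
\D G_W[\xi_W]\le\tfrac15\,\mathrm{tr}\big(W^\T\Lambda W(I-Q^\T Q)\big)
\le\tfrac25\,p\,\|P_U^\perp X\|_\F^2.
\]
Adding the same bound for $G_Z$ and \eqref{b3}, we get
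$0=\D\tF[\xi]\le-pe(\frac35e-\sqrt2\,\delta\epsilon)$. Hence
$e\le\frac52\delta\epsilon$. By \eqref{b1}, $\epsilon>0$, and so \eqref{b2} gives
$\cos\theta_W\cos\theta_Z\le6\delta$.
\end{proof}

Without the regularizer, no condition on the angles is needed.

\begin{proposition}\label{prop:F}
Let $\Omega$ be $\frac1{30}$-regular. Then $\ub^*$ is the only local minimizer
of $F$ that lies in $\K(4\mu_0)$. Consequently, every spurious local minimizer
of $\tF$ in $\K(4\mu_0)$ has an active row in $W$ or in $Z$.
\end{proposition}

\begin{proof}
Let $(W,Z)\in\K(4\mu_0)$ be a local minimizer of $F$. Put $\delta=1/30$ and
$H=p^{-1}P_U(\PO E)P_V$. Let $s$ be the smallest singular value of $S$, with unit
vectors $g,g'$ such that $Sg'=sg$ and $S^\T g=sg'$. Put $w=Wg$ and $z=Zg'$. We
claim that $\|H\|\le3s$.

Suppose $s>0$, and take unit vectors $y,y'$ in the ranges of $U,V$. Then
\[
X(t)\coloneqq(W+tyg^\T)S(Z+ty'g'^\T)^\T=X+st(yz^\T+wy'^\T)+st^2yy'^\T,
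\]
and $t=0$ is a local minimizer of $\|X(t)-M\|_\Omega^2$. The coefficient of
$t^2$ is thus nonnegative. Since $yz^\T+wy'^\T\in\mathbf T$, we get
\[
-y^\T Hy'\le\tfrac s2\|yz^\T+wy'^\T\|_\Omega^2\le2(1+\delta)s\le3s.
\]
Suppose $s=0$. For all small $y\in\R^m$, $y'\in\R^n$ and all $t\in\R$,
\[
(W+yg^\T)(S+tgg'^\T)(Z+y'g'^\T)^\T=X+t(w+y)(z+y')^\T.
\]
Local minimality forces $\langle E,(w+y)(z+y')^\T\rangle_\Omega=0$ for all small
$y,y'$. Hence $\PO E=0$, and the claim holds again.

By \eqref{rip}, $\|H-E_0\|_\F\le\delta\epsilon$. Also $sd\le e$ and
$\|H-P_WHP_Z\|_\F\le d\|H\|\le3e$. Using \eqref{b1} on both sides, we obtain
\[
\epsilon-e-\delta\epsilon\le\|H\|_\F\le\|W^\T HZ\|_\F+3e\le2\delta\epsilon+4e.
\]
Stationarity and \eqref{b3} give $e\le\sqrt2\,\delta\epsilon$. Therefore
$\epsilon\le(3+5\sqrt2)\delta\epsilon$, so $\epsilon=0$ and $d=0$. The last
assertion holds because $\tF=F$ near a point with no active row.
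\end{proof}

\section{Spurious local minimizers}\label{sec:trap}

We now show that the condition on the angles in Theorem \ref{thm:saddle} cannot
be dropped.

\begin{theorem}\label{thm:trap}
There is a numerical constant $K$ with the following property. Let $r=1$ and
\begin{equation}\label{trapcond}
\mu_0\ge K\max\Big\{1,\frac n{\sqrt m}\Big\}\log m,\qquad
\frac{K\mu_0\log m}{n}\le p\le0.99,\qquad\varrho\ge\frac{K\mu_0}{n}.
\end{equation}
Then there is a matrix $M$ with $\|M\|_\F=1$ satisfying Assumption \ref{ass}
such that, with probability at least $1-m^{-4}$, $\tF$ has at least
$2^{n/(8\mu_0)}$ spurious local minimizers in $\K(4\mu_0)$. At each of them,
$\cos\theta_Z$ and the norm of the fitted matrix $WSZ^\T$ are
$O\big(\sqrt{\mu_0\log m/(np)}\big)$.
\end{theorem}

For example, one may take $m=n^2$ and $\mu_0=K\log m$, or $m=n$ and
$\mu_0=K\sqrt n\log n$. For large $n$, the range of $p$ includes the rate
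\eqref{rate} in both cases. In the first case it also includes the rate at which
\cite{GJZ} excludes spurious local minimizers of the factorized model. The
condition on $\varrho$ is weaker than the one in Corollary \ref{cor}, because
$\|\PO M\|_\F^2\approx p$.

The idea is as follows. Let $M=uv^\T$. After $w$ is eliminated, minimizing $F$
amounts roughly to maximizing
\[
\langle v,z\rangle^2+\frac{1-p}{p}\sum_jv_j^2z_j^2.
\]
The second term is the diagonal bias known from covariance estimation with
missing data \cite{Lou}. It pushes the coordinates of $z$ where $v$ is large
against the regularizer. We make the remaining part of $z$ parallel to the
remaining part of $v$, and choose the signs of the pinned coordinates so that
$\langle v,z\rangle$ nearly cancels. The remaining part cannot gain by turning.
Since $\|z\|=1$, it can grow only at the expense of the pinned coordinates,
which costs more than it gains. The proof below does not rely on this
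approximation.

\subsection{The construction}

Throughout this section $K$ is sufficiently large, and the constants in
$O(\cdot)$ do not depend on it. Put
\[
\beta=\frac{\mu_0}{n},\qquad h=\frac{1-p}{p}\,\beta,\qquad
k=4\Big\lfloor\frac5{64\beta}\Big\rfloor,\qquad x=k\beta,\qquad J=\{1,\dots,k\}.
\]
By \eqref{trapcond}, $m$ is large, $\beta\le1/K$ and $k\le n/2$. Also
$\frac5{16}-4\beta\le x\le\frac5{16}$ and $h\le\beta/p\le100h$. For a parameter
$\lambda\in[\frac12,1]$, let $M=uv^\T$ with $u=\mathbf 1/\sqrt m$, and define
unit vectors $v,z^0\in\R^n$ by
\[
v_j=\begin{cases}\sqrt{\lambda\beta},&j\in J,\\[2pt]
\sqrt{\frac{1-\lambda x}{n-k}},&j\notin J,\end{cases}\qquad
z^0_j=\begin{cases}\pm\sqrt{3\beta},&j\in J,\\[2pt]
\sqrt{\frac{1-3x}{n-k}},&j\notin J.\end{cases}
\]
Exactly $k/4$ of the signs are positive. We fix one such sign pattern until the
last step of the proof. Assumption \ref{ass} holds. Outside $J$ we have
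$v_j=\gamma z_j^0$ with $\gamma\in[3,4]$. The inner product
\[
\langle v,z^0\rangle=\sqrt{(1-3x)(1-\lambda x)}-\tfrac x2\sqrt{3\lambda}
\]
is decreasing in $\lambda$. It exceeds $0.03$ at $\lambda=\frac12$ and is below
$-0.03$ at $\lambda=1$.

Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$, and define
\[
a_i(z)=\frac1p\sum_j\omega_{ij}v_jz_j,\qquad b_i(z)=\frac1p\sum_j\omega_{ij}z_j^2,
\qquad\Psi(z)=\frac1m\sum_{i=1}^m\frac{a_i(z)^2}{b_i(z)}.
\]
If all $b_i(z)$ are positive, least squares in each row gives
\begin{equation}\label{elim}
\min_wF(w,z)=\tfrac12\|\PO M\|_\F^2-\tfrac p2\Psi(z).
\end{equation}
The best fit is $qz^\T$ with $q_i=a_i(z)/(\sqrt m\,b_i(z))$. When $q\ne0$, it
corresponds to $w(z)=q/\|q\|$.

The sums $a_i(z^0)$, $b_i(z^0)$ and $b_i(v)$ have variance at most $3\beta/p$,
and their terms are bounded by $3\beta/p$. By Bernstein's inequality there is a
numerical constant $C_1\ge3$ such that, with
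$\tau=C_1\sqrt{\beta\log m/p}=O(K^{-1/2})$, each row satisfies
\begin{equation}\label{row}
|a_i(z^0)-\langle v,z^0\rangle|\le\tau,\qquad|b_i(z^0)-1|\le\tau,\qquad|b_i(v)-1|\le\tau
\end{equation}
with probability at least $1-m^{-10}$. Note that $3\beta/p\le\tau$. Let $\chi_i$
be the projection of $a_i(z^0)/\max\{b_i(z^0),\frac12\}$ onto $[-10\tau,10\tau]$,
and set
\[
t_j=\frac1{mp}\sum_i\omega_{ij}\chi_i,\qquad s_j=\frac1{mp}\sum_i\omega_{ij}\chi_i^2.
\]
By symmetry, $\Ex t_j$ and $\Ex s_j$ have the same values for all $j\notin J$ and
all sign patterns. We call these values $\bar t$ and $\bar s$. The next lemma
fixes $\lambda$, and hence $M$.

\begin{lemma}\label{lem:mean}
There is $\lambda\in[\frac12,1]$ such that $|\langle v,z^0\rangle|\le3\tau$,
$\bar t=h/40$, and for all $j\in J$,
\[
\Ex t_j=\bar t+\frac{1-p}{p}v_jz_j^0+O(K^{-1/2}h),\qquad\Ex s_j=\bar s+O(K^{-1/2}h).
\]
\end{lemma}

\begin{proof}
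Consider the interval of those $\lambda$ for which
$|\langle v,z^0\rangle|\le3\tau$. Fix $i$ and any $j$. Let the superscripts $+$
and $-$ denote the values of $a_i(z^0),b_i(z^0),\chi_i$ when $\omega_{ij}$ is
replaced by $1$ and by $0$. Then $\Ex t_j=\Ex\chi^+$. On the event \eqref{row} we
have $|a^\pm-\langle v,z^0\rangle|\le2\tau$ and $|b^\pm-1|\le2\tau$, so
$\chi^\pm=a^\pm/b^\pm$. It follows that $\bar t\ge\tau/4>h/40$ at one end of the
interval and $\bar t<0$ at the other. As $\bar t$ is continuous in $\lambda$, it
takes the value $h/40$.

On the same event,
\[
\chi^+-\chi^-=\frac{v_jz_j^0-\chi^-(z_j^0)^2}{p\,b^+}=\frac{v_jz_j^0}{p}+O(\tau h),
\qquad(\chi^+)^2-(\chi^-)^2=O(\tau h).
\]
The complementary event changes the expectations by
$O(\tau m^{-10})=O(\tau h)$. Therefore, for every $j$,
\[
\Ex t_j-\Ex\chi_i=(1-p)\Ex[\chi^+-\chi^-]=\frac{1-p}{p}v_jz_j^0+O(\tau h),\qquad
\Ex s_j-\Ex\chi_i^2=O(\tau h).
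\]
For $j\notin J$ we have $|v_jz_j^0|\le2/n=2\beta/\mu_0$. Subtracting the
identities for $j\notin J$ from those for $j\in J$ finishes the proof.
\end{proof}

\subsection{Concentration}

We use the following case of \cite[Theorem 5.2]{LR}: if $m\ge n$ and
$mp\ge\log m$, the $m\times n$ matrix $(\omega_{ij}-p)$ has spectral norm
$O(\sqrt{mp})$ with probability at least $1-m^{-10}$.

\begin{lemma}\label{lem:event}
With probability at least $1-m^{-5}$, \eqref{row} holds for all rows, and
\begin{gather}
|t_j-\Ex t_j|+|s_j-\Ex s_j|=O(h\sqrt\beta/K)\quad\mbox{for all }j,\label{e1}\\
\frac1m\sum_i\Big(\frac1p\sum_j\omega_{ij}c_j\Big)^2\le2\Big(\sum_jc_j\Big)^2
+O\Big(\frac{\|c\|^2}{p}\Big)\quad\mbox{for all }c\in\R^n,\label{e2}\\
\frac1m\sum_ia_i(z^0)^2\ge\frac h4.\label{e3}
\end{gather}
\end{lemma}

\begin{proof}
The variables $\omega_{ij}\chi_i/p$, $1\le i\le m$, are independent, are bounded
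by $10\tau/p$, and have variance at most $100\tau^2/p$. The same is true with
$\chi_i^2$ in place of $\chi_i$. By Bernstein's inequality, except with
probability $m^{-10}$ for each $j$, the left side of \eqref{e1} is
\[
O\Big(\tau\sqrt{\frac{\log m}{mp}}\Big)=O\Big(h\sqrt\beta\,\frac{\log m}{\beta\sqrt m}\Big).
\]
By \eqref{trapcond}, $\beta\sqrt m\ge K\log m$, which gives \eqref{e1}. The bound
on the spectral norm gives \eqref{e2}. Finally,
$\Ex a_i(z^0)^2\ge\frac{1-p}{p}\sum_j(v_jz_j^0)^2\ge3x\lambda h\ge0.45h$. Since
$|a_i(z^0)|\le1/p\le m$ always, \eqref{row} gives
$\Ex\min\{a_i(z^0)^2,16\tau^2\}\ge0.4h$. By Hoeffding's inequality, \eqref{e3}
fails with probability at most $\exp(-m/(C\log^2m))$. A union bound completes
the proof.
\end{proof}

\subsection{A barrier around $z^0$}

For a unit vector $z=z^0+y$, put
\[
\ell=\sum_{j\in J}|z_j^0y_j|,\qquad\ell_+=\sum_{j\in J}(z_j^0y_j)_+,\qquad\nu=\ell+\|y\|^2.
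\]
Let $\mathcal N$ be the compact set of unit vectors with $\nu\le c_0\beta$. The
numerical constant $c_0\le1/25$ will be chosen before $K$, and the constants in
$O(\cdot)$ do not depend on it. All $z\in\mathcal N$ satisfy $z_j^2\le4\beta$.
Define
\[
\Phi(z)=-\tfrac p2\Psi(z)+G_Z(z).
\]

\begin{lemma}\label{lem:barrier}
On the event of Lemma \ref{lem:event}, the following statements hold.
\begin{enumerate}
\item[(a)] For all $z\in\mathcal N$ and all $i$, we have $b_i(z)\in[\frac12,2]$,
$a_i(z)=O(\tau)$ and $G_W(w(z))=0$.
\item[(b)] If $\nu=c_0\beta$, then $\Phi(z)>\Phi(z^0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\mathcal N$. We argue in four steps.

First, we use the constraint $\|z\|=1$, that is,
$\langle z^0,y\rangle=-\frac12\|y\|^2$. Since $v-\gamma z^0$ is supported on $J$,
\[
\langle v,y\rangle=\sum_{j\in J}(v_j-\gamma z_j^0)y_j-\tfrac\gamma2\|y\|^2.
\]
On $J$ we have $|v_j-\gamma z_j^0|\le5|z_j^0|$. Hence
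\begin{equation}\label{vy}
\langle v,y\rangle\le5\ell-\tfrac32\|y\|^2,\qquad|\langle v,y\rangle|\le5\nu.
\end{equation}
Put $\Delta_j=z_j^2-(z_j^0)^2$. Then $\sum_j\Delta_j=0$ and
$\sum_j\Delta_j^2\le16\beta\|y\|^2\le16\beta^2$. Moreover
$\sum_jv_j^2y_j^2\le\ell^2+2\beta\|y\|^2/\mu_0$. Applying \eqref{e2} with
$c_j=v_jy_j$ and with $c_j=\Delta_j$ gives
\begin{equation}\label{quad}
\frac1m\sum_ia_i(y)^2=O(c_0^2+K^{-1})\,h\beta,\qquad
\frac1m\sum_i\big(b_i(z)-b_i(z^0)\big)^2=O(h\beta).
\end{equation}

Second, we prove (a). The function $\sqrt{b_i(\cdot)}$ is a seminorm, and
$b_i(y)\le\beta/p\le\tau^2$. With \eqref{row}, this gives
$b_i(z)\in[\frac12,2]$. Also $|a_i(y)|\le\sqrt{b_i(v)b_i(y)}\le2\tau$, so
$|a_i(z)|\le6\tau$. By \eqref{e3} and \eqref{quad},
$\frac1m\sum_ia_i(z)^2\ge h/8$. Therefore
\[
w(z)_i^2=O\Big(\frac{\tau^2}{mh}\Big)=O\Big(\frac{\log m}{m}\Big),
\]
which is less than $3\mu_0/m$ by \eqref{trapcond}.

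Third, we bound $\Psi(z)-\Psi(z^0)$. On the present event
$\chi_i=a_i(z^0)/b_i(z^0)$. The identity
$a^2/b=2\chi a-\chi^2b+(a-\chi b)^2/b$ gives the exact formula
\begin{equation}\label{exact}
\Psi(z)-\Psi(z^0)=\sum_j(2t_jv_jy_j-s_j\Delta_j)
+\frac1m\sum_i\frac{\big(a_i(y)-\chi_i(b_i(z)-b_i(z^0))\big)^2}{b_i(z)}.
\end{equation}
By (a), \eqref{quad} and $\chi_i^2=O(K^{-1})$, the last term is
$O(c_0^2+K^{-1})h\beta$. Next,
$\sum_j|v_jy_j|\le\sqrt\beta$ and $\sum_j|\Delta_j|\le2\sqrt\beta$. So by
\eqref{e1}, replacing $t_j,s_j$ with their expectations changes the first sum by
$O(h\beta/K)$. We then apply Lemma \ref{lem:mean}. The term with $\bar s$
vanishes, because $\sum_j\Delta_j=0$. The error terms of that lemma occur only on
$J$, where $\sum_{j\in J}(|v_jy_j|+|\Delta_j|)\le3\nu$. Thus
\[
\Psi(z)-\Psi(z^0)=\frac h{20}\langle v,y\rangle+2\lambda h\sum_{j\in J}z_j^0y_j
+O(c_0^2+K^{-1/2})\,h\beta.
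\]
Now $\sum_{j\in J}z_j^0y_j=2\ell_+-\ell$ and $\frac12\le\lambda\le1$. With
\eqref{vy}, we obtain
\[
\Psi(z)-\Psi(z^0)\le-\tfrac3{40}h\nu+4h\ell_++O(c_0^2+K^{-1/2})\,h\beta.
\]
Choose $c_0$ small and then $K$ large, so that the last term is at most
$c_0h\beta/40$. For $\nu=c_0\beta$ this gives
\begin{equation}\label{drop}
\Psi(z)-\Psi(z^0)\le-\tfrac1{20}c_0h\beta+4h\ell_+.
\end{equation}

Finally, we add the regularizer. We have $G_Z(z^0)=0$. For $j\in J$,
$z_j^2/(3\beta)-1\ge2z_j^0y_j/(3\beta)$. Since $G_1(\zeta)\ge(\zeta-1)_+^2$ and
$k\beta\le5/16$, the Cauchy--Schwarz inequality gives
\[
G_Z(z)\ge\frac{4\varrho\,\ell_+^2}{9\beta^2k}\ge\frac{\varrho\,\ell_+^2}{\beta}.
\]
Combining this with \eqref{drop} and minimizing over $\ell_+$, we find
\[
\Phi(z)-\Phi(z^0)\ge\frac{c_0ph\beta}{40}-2ph\ell_++\frac{\varrho\,\ell_+^2}{\beta}
\ge ph\beta\Big(\frac{c_0}{40}-\frac{ph}{\varrho}\Big).
\]
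The right side is positive, because $ph\le\beta\le\varrho/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
Suppose that the event of Lemma \ref{lem:event} holds, and let $\hat z$ minimize
$\Phi$ on $\mathcal N$. By Lemma \ref{lem:barrier}(b), $\mathcal N$ is a
neighborhood of $\hat z$ on the sphere. By \eqref{elim} and Lemma
\ref{lem:barrier}(a), for every $z\in\mathcal N$ and every unit vector $w$,
\[
\tF(w,z)\ge\tfrac12\|\PO M\|_\F^2+\Phi(z)\ge\tfrac12\|\PO M\|_\F^2+\Phi(\hat z)
=\tF(w(\hat z),\hat z).
\]
So $(w(\hat z),\hat z)$ is a local minimizer of $\tF$, and it lies in
$\K(4\mu_0)$. It is spurious, since
$\|\PO M\|_\F^2=\frac pm\sum_ib_i(v)\ge p/2$ while $\Psi(\hat z)=O(\tau^2)$. The
fitted matrix has norm $O(\tau)$ by Lemma \ref{lem:barrier}(a), and
$|\langle v,\hat z\rangle|=O(\tau)$ by Lemma \ref{lem:mean} and \eqref{vy}.

The matrix $M$ is the same for all $\binom k{k/4}\ge2^{k/2}$ sign patterns. By
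Markov's inequality, with probability at least $1-2m^{-5}$ the event of Lemma
\ref{lem:event} holds for at least half of them. Each set $\mathcal N$ lies
within distance $\sqrt\beta/5$ of its center. So different patterns give disjoint
sets, even after $z$ is identified with $-z$. It remains to note that
$2^{k/2-1}\ge2^{1/(8\beta)}$.
\end{proof}

\begin{remark}
These minimizers have a basin with nonempty interior. By Lemma
\ref{lem:barrier}(b) and compactness, a continuous path that starts close enough
to $(w(z^0),z^0)$, and along which $\tF$ does not increase, keeps its
$z$-component in $\mathcal N$ forever.
\end{remark}

\section{Conclusions}\label{sec:con}

The incoherent region of problem \eqref{prob} splits into three zones according
to the principal angles to the solution. Up to $\arccos(1/\sqrt3)$ the
\L ojasiewicz inequality holds, and in general it holds no further. From there
until an angle approaches $90^\circ$, stationary points may exist but are strict
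saddles. Near $90^\circ$, the regularizer and the normalization constraint
together can create exponentially many spurious local minimizers. Hence the
limit of a method such as S-SVRG cannot be identified with the solution merely
because it is a local minimizer.

Two questions remain open. Theorem \ref{thm:trap} needs a tall matrix or a large
incoherence parameter, and we do not know whether spurious local minimizers
occur under random sampling for square matrices with bounded $\mu_0$. We also do
not know whether a randomly initialized method reaches one with non-negligible
probability.

\appendix
\section{Proof of Lemma \ref{lem:sample}}\label{app}

We show that the level sets of the relevant matrices have short approximate
descriptions, and then take a union bound over descriptions. Arguments of this
kind were used for subsampled Fourier matrices by Bourgain \cite{Bou} and by
Haviv and Regev \cite{HR}. Our descriptions use the perceptron argument and the
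random sign sketch for inner products \cite{KNR}.

The bounds on the number of samples in each row and column follow from
Chernoff's inequality, since $pn\ge C\log m$. We assume them below.

\paragraph{Reduction.}
For $(W,Z)\in\K(4\mu_0)$, $X=WSZ^\T$ and $H\in\mathbf T$, put
\[
Y=H+X,\qquad\mathcal Q=\|Y\|_\F^2+\|P_U^\perp X\|_\F^2+\|XP_V^\perp\|_\F^2.
\]
It suffices to prove, for $\delta\le1/10$, that with the stated probability
\begin{equation}\label{goal}
\big|\|Y\|_\Omega^2-\|Y\|_\F^2\big|=O(\delta\mathcal Q)\quad\mbox{for all such }W,Z,S,H.
\end{equation}
Indeed, for fixed $(W,Z)$, $\mathcal Q$ is a positive semidefinite quadratic form
in $(H,S)$. By polarization, the left side of \eqref{rip} is then
$O(\delta\sqrt{\mathcal Q\mathcal Q'})$. Every admissible $Y$ has a
representation with $\mathcal Q\le5\|Y\|_\F^2$. This is immediate for
$Y\in\mathbf T$, $Y=X$ and $Y=X-M$. For $Y=P_U^\perp X+XP_V^\perp$, use
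$Y-2X\in\mathbf T$ and $\langle P_U^\perp X,XP_V^\perp\rangle\ge0$. Dividing
$\delta$ by a constant gives the lemma.

\paragraph{Weights.}
Write $Y=AV^\T+UB^\T+N$ with $A=YV$, $B=P_V^\perp Y^\T U$ and
$N=P_U^\perp XP_V^\perp$. Let $A_i,B_j,\tilde w_i,\tilde z_j$ be the rows of
$A,B,P_U^\perp W,P_V^\perp Z$, written as column vectors. Then
$\|\tilde w_i\|\le3\sqrt{\beta_1}$, $\|\tilde z_j\|\le3\sqrt{\beta_2}$ and
$N_{ij}=\tilde w_i^\T S\tilde z_j$. We treat row indices $i$ and column indices
$j$ as disjoint, and give them the weights
\[
\alpha_i^2=\beta_2\big(\|A_i\|^2+9\|S^\T\tilde w_i\|^2\big),\qquad
\alpha_j^2=\beta_1\big(\|B_j\|^2+9\|S\tilde z_j\|^2\big).
\]
With $l$ running over all $m+n$ indices, we have
\begin{equation}\label{weights}
|N_{ij}|\le\min\{\alpha_i,\alpha_j\},\qquad\sum_l\alpha_l^2\le9\beta_2\mathcal Q,\qquad
n\sum_i\alpha_i^2+m\sum_j\alpha_j^2\le9\mu_0r\mathcal Q.
\end{equation}
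Let $\eta=\sqrt{\delta/(\mu_0r)}$. At level $t>0$, call an index \emph{heavy} if
$\eta\alpha_l>t$. Let $\mathcal R_t$ be the set of entries whose row and column
are not heavy, and put $\varepsilon=\delta t$.

\paragraph{Descriptions.}
We construct a matrix $\widehat Y$ with $|Y_{ij}-\widehat Y_{ij}|\le3\varepsilon$
on $\mathcal R_t$. A fixed decoder, which knows only $U,V,\mu_0,\delta$, will
recover $\mathcal R_t$ and $\widehat Y/\varepsilon$ from a binary string of
length at most
\[
L(t)=C\log m\sum_l\Big(\mathbf 1\{t<\eta\alpha_l\}
+\frac{\alpha_l^2}{\delta^2t^2}\,\mathbf 1\{\eta\alpha_l\le t<\alpha_l/\delta\}\Big).
\]
The first term pays for listing the heavy indices. From now on only the other
indices are considered.

To describe row $i$ of $AV^\T$, start from $\hat a=0$. As long as some $j$ has
$|\langle A_i-\hat a,v_j\rangle|>\varepsilon$, add $\pm\varepsilon v_j/\beta_2$
to $\hat a$, with the sign of this inner product, and record $(i,j,\pm)$. Each
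step reduces $\|A_i-\hat a\|^2$ by more than $\varepsilon^2/\beta_2$. So there
are at most $\alpha_i^2/\varepsilon^2$ steps, and none if
$\alpha_i\le\varepsilon$. The records determine $\hat a/\varepsilon$. The columns
of $UB^\T$ are described in the same way.

To describe $N$, approximate $N_{ij}$ by $0$ if
$\min\{\alpha_i,\alpha_j\}\le\varepsilon$. Give each index with
$\alpha_l>\varepsilon$ the class $k\ge1$ for which
$2^{k-1}\varepsilon<\alpha_l\le2^k\varepsilon$, and record the index and its
class. Let $I_k,J_k$ be the rows and columns of class $k$. The remaining entries
are partitioned into the rectangles $I_k\times J_{\ge k}$ and $I_{>k}\times J_k$.
On the first,
\[
\frac{N_{ij}}{2^k\varepsilon}=\Big\langle\frac{3\sqrt{\beta_2}\,S^\T\tilde w_i}{2^k\varepsilon},\
\frac{\tilde z_j}{3\sqrt{\beta_2}}\Big\rangle
\]
is an inner product of vectors of norm at most one. The same holds on the
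second, with $S$ moved to the other factor. Using one extra coordinate for rows
and another for columns, we can write
$N_{ij}=2^k\varepsilon\langle x_i,x_j\rangle$ with unit vectors $x_i,x_j$. For a
standard Gaussian vector $g$,
\[
\Ex\big[\mathrm{sign}\langle g,x_i\rangle\,\mathrm{sign}\langle g,x_j\rangle\big]
=\tfrac2\pi\arcsin\langle x_i,x_j\rangle.
\]
By Hoeffding's inequality and a union bound, there are $\lceil C4^k\log m\rceil$
vectors $g$ whose empirical averages are within $2^{-k-1}$ of these expectations
on the whole rectangle. We record only the signs. Applying
$\sin(\frac\pi2\,\cdot)$ to the averages recovers $N_{ij}/\varepsilon$ within
$1$. An index $l$ of class $k'$ belongs only to rectangles with $k\le k'$, so it
costs $O(4^{k'}\log m)=O(\alpha_l^2\varepsilon^{-2}\log m)$ bits. This completes
the construction.

\paragraph{Union bound.}
The set $\mathcal S_t=\{(i,j)\in\mathcal R_t:|\widehat Y_{ij}|>t\}$ is determined
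by the string. For a fixed set $\mathcal S$ and $x>0$, Bernstein's inequality
gives
\[
\big||\Omega\cap\mathcal S|-p|\mathcal S|\big|\le\delta p|\mathcal S|+2x/\delta
\]
with probability at least $1-2e^{-x}$. For strings of length $b\ge1$ take
$x=2b+6\log m$. The failure probabilities sum to at most $m^{-6}$. If $L(t)=0$,
then $\mathcal S_t$ is empty, and otherwise $L(t)\ge\log m$. Hence, simultaneously
for all $W,Z,S,H$ and $t$,
\begin{equation}\label{count}
\big|p^{-1}|\Omega\cap\mathcal S_t|-|\mathcal S_t|\big|
\le\delta|\mathcal S_t|+O\Big(\frac{L(t)}{\delta p}\Big).
\end{equation}

\paragraph{Integration over the levels.}
Let $\mathcal S_t^\pm=\{(i,j)\in\mathcal R_t:|Y_{ij}|>(1\mp3\delta)t\}$, so that
$\mathcal S_t^-\subseteq\mathcal S_t\subseteq\mathcal S_t^+$. By \eqref{count},
\begin{equation}\label{sand}
\frac{|\Omega\cap\mathcal S_t^-|}{p}\le(1+\delta)|\mathcal S_t^+|+O\Big(\frac{L(t)}{\delta p}\Big),
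\qquad
\frac{|\Omega\cap\mathcal S_t^+|}{p}\ge(1-\delta)|\mathcal S_t^-|-O\Big(\frac{L(t)}{\delta p}\Big).
\end{equation}
For any set $\Gamma$ of entries,
\begin{align*}
\int_0^\infty2t\,|\Gamma\cap\mathcal S_t^+|\,dt&\le(1-3\delta)^{-2}\sum_\Gamma Y_{ij}^2,\\
\int_0^\infty2t\,|\Gamma\cap\mathcal S_t^-|\,dt&\ge(1+3\delta)^{-2}\sum_\Gamma Y_{ij}^2
-\eta^2\sum_\Gamma(\alpha_i^2+\alpha_j^2).
\end{align*}
By \eqref{weights}, the subtracted term is at most $9\delta\mathcal Q$ when
$\Gamma$ contains all entries. By the row and column bounds, it is at most
$18p\delta\mathcal Q$ when $\Gamma=\Omega$. Finally, \eqref{weights} and
\eqref{rate} give
\[
\int_0^\infty\frac{2tL(t)}{\delta p}\,dt
=\frac{C\log m}{\delta p}\Big(\eta^2+\frac2{\delta^2}\log\frac1{\eta\delta}\Big)
\sum_l\alpha_l^2=O(\delta\mathcal Q).
\]
Multiplying \eqref{sand} by $2t$ and integrating yields \eqref{goal}. \qed

\end{document}
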